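# On the Cramér–Rao Bound of Explicit Measurement Matrices in Noisy Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known achievability theorems for the Cramér–Rao bound in compressed sensing at linear sparsity use a randomly drawn measurement matrix. We ask whether the matrix can be constructed without randomness. The restricted isometry property does not settle this, since explicit matrices with $N$ rows are known to have it only up to sparsity $N^{2/3-o(1)}$. For every sparsity ratio $\alpha=K/N<1/2$ and every fixed undersampling ratio, we construct a real matrix in deterministic polynomial time whose genie-aided Cramér–Rao bound is nearly optimal on *every* support. It exceeds the smallest worst-support value of any matrix with the same energy budget, which we determine, by a factor of at most $1+\alpha^2/(1-2\alpha)+\epsilon$. For $\alpha<1/3$, a variant has the factor $1+2\alpha^2/(1-3\alpha)+\epsilon$. Its bound is achieved without knowledge of the support, simultaneously for all signals whose nonzero entries exceed $N^{-1/2+\delta}$ times the noise level.

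## I. Introduction

Consider the noisy compressed sensing model
$$\mathbf y=\mathbf A\mathbf s+\mathbf n,\qquad \mathbf n\sim N(0,\sigma^2\mathbf I_N),\tag{1}$$
in which $\mathbf A$ is a known real $N\times M$ matrix and $\mathbf s$ has $K$ nonzero entries, on an unknown support $\tau$. As in [1], [2], the dimensions grow proportionally:
$$K/N\to\alpha\in(0,1),\qquad M/K\to\beta .\tag{2}$$
We assume $\alpha\beta>1$, so that the system is underdetermined.

Let $\mathbf A_\tau$ consist of the columns indexed by $\tau$. If a genie reveals $\tau$, the Cramér–Rao bound on the mean square error (MSE) is
$$\text{CRB-S}(\mathbf A,\tau)=\sigma^2\,\mathrm{Tr}\,(\mathbf A_\tau^T\mathbf A_\tau)^{-1},\tag{3}$$
and least squares on $\tau$ attains it. Ben-Haim and Eldar [3] showed that (3) is also the bound when only $K$ is known. Babadi et al. [2] studied its achievability without the genie, for Gaussian matrices and in the region
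$$\alpha<\frac1{9+4\log(\beta-1)}.\tag{4}$$
Niazadeh et al. [1] argued that $\mathbf A$ should be treated as deterministic, because the estimator knows it. Their matrix is nevertheless generated at random, from a law that satisfies a concentration inequality.

This suggests a question. *Can the matrix be truly deterministic, and how much does the Cramér–Rao bound increase if it is?* A fixed matrix must serve every support, so the relevant quantity is
$$\text{CRB}^*(\mathbf A)=\max_{|\tau|=K}\text{CRB-S}(\mathbf A,\tau).$$
We require the columns to have norm at most $\sqrt N$, as those of a $\pm1$ matrix do.

There are two benchmarks. For a Gaussian matrix and a fixed support, the mean of (3) tends to $\alpha\sigma^2/(1-\alpha)$ [4]. (The limit $\alpha\sigma^2$ stated in [1] is correct only to first order in $\alpha$.) We will show that the smallest possible limit of $\text{CRB}^*$ is
$$\text{CRB}_{\rm opt}=\alpha\sigma^2\,\frac{1-1/\beta}{1-\alpha}.\tag{5}$$

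The usual way to control all supports at once is the Restricted Isometry Property (RIP). Bourgain et al. [5] constructed explicit RIP matrices for $K$ slightly above $\sqrt N$, and Kümmerle and Mixon [6] recently reached $K=N^{2/3-o(1)}$. Neither result reaches the regime (2). In that regime, Haikin et al. [7] found the MANOVA spectrum, whose inverse moment gives (5), in many deterministic frames; see [8] for limit theorems. These results concern a *random* support. For all supports of linear size, there are explicit Euclidean sections with slowly growing distortion [9], and explicit $\ell_p$ restricted isometries for $p$ equal or close to $1$ [10], [11]. The latter, combined with the last step of our Lemma 2.3, would bound $\text{CRB}^*$ by a constant when $\alpha$ is sufficiently small in terms of $\beta$. We know of no earlier explicit construction shown to come close to either benchmark on every support.

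In this correspondence, we construct explicit matrices with
$$\text{CRB}^*(\mathbf A)\le\Big(1+\frac{\alpha^2}{1-2\alpha}+\epsilon\Big)\text{CRB}_{\rm opt}$$
for all $\alpha<1/2$ and all $\beta$. When $\beta\ge2$, the excess is below $1.6\%$ throughout the region (4). When $\beta<(1-\alpha)^2/\alpha^2$, the worst support of our matrix has a smaller bound than a typical support of a Gaussian matrix.

The RIP can be avoided because (3) is a sum over all eigenvalues. It suffices that most eigenvalues have the right distribution and that the few remaining ones are not too small. We assign these two tasks to two blocks of rows. The first block consists of eigenvectors of a Ramanujan graph and carries almost all the energy. The second has slightly more than $K$ rows and carries almost none.

The correspondence is organized as follows. Section II states and proves the main theorem. Section III establishes (5) and shows that the bound can be achieved without the genie. Section IV concludes, and the Appendix constructs the two components of the second block.

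## II. Statement and Proof of the Main Theorem

All statements are for sufficiently large $N$. Positive constants $c,C$ may depend on the fixed parameters, but never on $N$, a support or a signal. We write $\lambda_r(\cdot)$ for the $r$th *smallest* eigenvalue.

**Definition 2.1 (Explicit Matrix).** A sequence of matrices is *explicit* if, for every fixed $b$, a deterministic algorithm given $(N,M,K)$ computes all entries to within $N^{-b}$ in time polynomial in $N$.

**Theorem 2.1 (Cramér–Rao Bound on Every Support).** *Fix $\epsilon,\delta\in(0,1)$ and $\kappa\in\{1,2\}$ with $\kappa\alpha<1$. There is an explicit real $N\times M$ matrix $\mathbf A$, with columns of norm at most $\sqrt N$, such that*
$$\text{CRB}^*(\mathbf A)\le C\sigma^2\quad\text{and}\quad \min_{|\xi|\le\kappa K}\lambda_1(\mathbf A_\xi^T\mathbf A_\xi)\ge cN^{1-\delta}.\tag{6}$$
*If $(1+\kappa)\alpha<1$, the same matrix satisfies*
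$$\text{CRB}^*(\mathbf A)\le\Big(1+\frac{\kappa\alpha^2}{1-(1+\kappa)\alpha}+\epsilon\Big)\text{CRB}_{\rm opt}.\tag{7}$$

The choice $\kappa=1$ gives the smaller bound, and $\kappa=2$ will be used for estimation without the genie. By (6), rounding the entries to within $N^{-3}$ changes (3) only by a factor $1+o(1)$.

We use the graphs of Lubotzky, Phillips and Sarnak (LPS) [12]. Let $\ell\equiv1\pmod4$ and $q\equiv1\pmod{4\ell}$ be primes. There is a graph of degree $d=\ell+1$ on $q(q^2-1)/2$ vertices, constructible in polynomial time, with girth at least $2\log_\ell q$. Apart from the simple eigenvalue $d$, its adjacency eigenvalues have modulus at most $2\sqrt{d-1}$. Given $m_0\to\infty$ and $\ell=O(\log m_0)$, the Siegel–Walfisz theorem on primes in arithmetic progressions provides such a graph with $m\ge m_0$ vertices and $m/m_0\to1$.

For the first block, take an LPS graph with $m\ge M$ vertices, $m/M\to1$, and degree $d$ of order $\log M$. Both its degree and its girth tend to infinity. Let $\mathbf H$ be its adjacency matrix divided by $\sqrt d$. Let the columns of $\mathbf U$ be orthonormal eigenvectors for the $N_1$ largest eigenvalues of $\mathbf H$, and let $\mathbf B$ consist of the first $M$ columns of $\sqrt{m/N_1}\,\mathbf U^T$. This matrix is explicit, since an eigenbasis of a symmetric integer matrix can be approximated in polynomial time.

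The next lemma adapts the closed-walk count for Wigner matrices [13]. Expansion makes the count independent of the support.

**Lemma 2.2.** *Suppose $N_1/M\to\rho\in(1/\beta,1)$. Then the column norms of $\mathbf B$ tend to $1$ uniformly, and for every $\eta>0$,*
$$\limsup_{N\to\infty}\ \max_{|\tau|=K}\ \frac1K\sum_{r=1}^K\frac1{\max\{\lambda_r(\mathbf B_\tau^T\mathbf B_\tau),\eta\}}\le\Lambda(\rho):=\frac{\rho\,(1-1/\beta)}{\rho-1/\beta}.\tag{8}$$

**Proof.** Fix an arbitrary sequence of supports $\tau$, for instance the maximizing ones. Let $\mathbf Q$ be the $m\times m$ diagonal projector onto $\tau$, and write $\mathrm{tr}=m^{-1}\mathrm{Tr}$.

For fixed $k$ and $\mathbf D_1,\dots,\mathbf D_k\in\{\mathbf I,\mathbf Q\}$, expand $\mathrm{tr}(\mathbf H\mathbf D_1\cdots\mathbf H\mathbf D_k)$ over closed walks of length $k$. Once the girth exceeds $k$, each such walk covers a tree and crosses each of its edges an even number of times. Walks with fewer than $k/2$ distinct edges contribute $O_k(1/d)$. The others are the contour walks of injectively embedded rooted plane trees $T$ with $k/2$ edges.

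Call a vertex of $T$ *marked* if the contour walk visits it at a step $i$ with $\mathbf D_i=\mathbf Q$, and let $e(T)$ be the number of marked vertices. Map $T$ into the graph at random, sending the root to a uniform vertex and each child to a uniform neighbor of the image of its parent. This map is injective with probability $1-O_k(1/d)$. Hence, up to $O_k(1/d)$, the contribution of $T$ is the probability that all marked vertices land in $\tau$.

By the eigenvalue bound, the fraction of neighbors of a uniform vertex that lie in $\tau$ differs from $K/m$ by at most $2/\sqrt d$ in root mean square. Every vertex of $T$ has a uniform image, so removing leaves one at a time shows that the probability is $(K/m)^{e(T)}+O_k(d^{-1/2})$. Therefore
$$\mathrm{tr}(\mathbf H\mathbf D_1\cdots\mathbf H\mathbf D_k)\longrightarrow\sum_T\beta^{-e(T)}.\tag{9}$$

Let $\mathbf W$ be an $m\times m$ matrix from the Gaussian orthogonal ensemble, with off-diagonal variance $1/m$. In the expansion of $\mathbb E\,\mathrm{tr}(\mathbf W\mathbf D_1\cdots\mathbf W\mathbf D_k)$ only the same contour walks survive [13, Sec. 2.1], and they give the same limit. So the mixed moments of $(\mathbf H,\mathbf Q)$ and the expected mixed moments of $(\mathbf W,\mathbf Q)$ agree asymptotically. In particular, the spectral distribution of $\mathbf H$ converges to the semicircle law $\mu_{\rm sc}$, together with all its moments.

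Let $\mathbf P=\mathbf U\mathbf U^T$, and let $\mathbf P'$ project onto the top $N_1$ eigenvectors of $\mathbf W$. Choose $t$ with $\mu_{\rm sc}([t,\infty))=\rho$. The $N_1$th largest eigenvalue of either matrix tends to $t$. Consequently, for every polynomial $h$, both $\mathrm{tr}|\mathbf P-h(\mathbf H)|^k$ and $\mathbb E\,\mathrm{tr}|\mathbf P'-h(\mathbf W)|^k$ tend to
$$\int|1_{[t,\infty)}-h|^k\,d\mu_{\rm sc},$$
which can be made arbitrarily small. Hölder's inequality for Schatten norms now gives
$$\mathrm{tr}(\mathbf P\mathbf Q)^k-\mathbb E\,\mathrm{tr}(\mathbf P'\mathbf Q)^k\to0\quad\text{for every }k.$$
The principal submatrices $\mathbf P_{\tau\tau}$ and $\mathbf P'_{\tau\tau}$ have spectra in $[0,1]$. By polynomial approximation, every continuous $g$ satisfies
$$K^{-1}\mathrm{Tr}\,g(\mathbf P_{\tau\tau})-K^{-1}\mathbb E\,\mathrm{Tr}\,g(\mathbf P'_{\tau\tau})\to0.\tag{10}$$

The projector $\mathbf P'$ is uniformly distributed among those of rank $N_1$. Thus the eigenvalues of $\mathbf P'_{\tau\tau}$ are distributed as those of $(\mathbf S_1+\mathbf S_2)^{-1}\mathbf S_1$, where $\mathbf S_1,\mathbf S_2$ are independent $K\times K$ Wishart matrices with $N_1$ and $m-N_1$ degrees of freedom. Since $\mathbb E\,\mathbf S_1^{-1}=\mathbf I/(N_1-K-1)$,
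$$\mathbb E\,\mathrm{Tr}\,(\mathbf P'_{\tau\tau})^{-1}=K\,\frac{m-K-1}{N_1-K-1}.\tag{11}$$
As $\mathbf B_\tau^T\mathbf B_\tau=(m/N_1)\mathbf P_{\tau\tau}$, we obtain (8) from (10) and (11) with $g(x)=1/\max\{x/\rho,\eta\}\le\rho/x$.

Finally, for $k$ below the girth, $(\mathbf H^k)_{ii}$ does not depend on $i$. The spectral measures of $\mathbf H$ at the individual vertices therefore converge to $\mu_{\rm sc}$ uniformly. Hence $P_{ii}\to\rho$ uniformly, which proves the claim about the column norms. ∎

Lemma 2.2 does not even exclude that $\mathbf B_\tau$ is singular. The second block controls the small eigenvalues.

**Lemma 2.3.** *For every $\epsilon'>0$ there is an explicit matrix $\boldsymbol\Gamma$ with at most $\kappa K+\epsilon'M$ rows, and with $M$ columns of norm at most $1$, such that*
$$\lambda_r(\boldsymbol\Gamma_\xi^T\boldsymbol\Gamma_\xi)\ge c\,(r/M)^\delta\qquad\text{whenever }1\le r\le|\xi|\le\kappa K.\tag{12}$$

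**Proof.** Put $p=2/(1+\delta)$, so that $1/p-1/2=\delta/2$. The Appendix provides two explicit matrices with bounded column norms.

The matrix $\boldsymbol\Theta$ of Lemma A.1 has at most $\epsilon'M/2$ rows. For some $\delta_0>0$, all $\mathbf x$ and all $|S|\le\delta_0M$, it satisfies
$$\|\mathbf x_S\|_p\le\tfrac12\|\mathbf x\|_p+CM^{\delta/2}\|\boldsymbol\Theta\mathbf x\|_2.\tag{13}$$
The matrix $\boldsymbol\Psi$ of Lemma A.2 has at most $\kappa K+\epsilon'M/2$ rows. For each $\kappa K$-sparse $\mathbf x$ there is a set $S$ with $|S|\le\delta_0M$ such that
$$|x_i|\le CM^{-1/2}\|\boldsymbol\Psi\mathbf x\|_2\qquad(i\notin S).\tag{14}$$

Let $\boldsymbol\Gamma$ be these two matrices stacked and divided by a constant that makes the column norms at most $1$. By (14), $\|\mathbf x_{S^c}\|_p\le CM^{\delta/2}\|\boldsymbol\Psi\mathbf x\|_2$. Adding (13) gives
$$\|\mathbf x\|_p\le CM^{\delta/2}\|\boldsymbol\Gamma\mathbf x\|_2\quad\text{for all $\kappa K$-sparse }\mathbf x.\tag{15}$$

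Let $V\subset\mathbb R^\xi$ be spanned by the $r$ lowest eigenvectors of $\boldsymbol\Gamma_\xi^T\boldsymbol\Gamma_\xi$, and let $\mathbf x$ be a vertex of the polytope $V\cap[-1,1]^\xi$. At least $r$ coordinates of $\mathbf x$ have modulus $1$, so $\|\mathbf x\|_p^p\ge r$. Also $\|\mathbf x\|_2^2\le\|\mathbf x\|_p^p$. Hence
$$r^{\delta/2}\le\|\mathbf x\|_p^{1-p/2}\le\frac{\|\mathbf x\|_p}{\|\mathbf x\|_2}\le CM^{\delta/2}\lambda_r(\boldsymbol\Gamma_\xi^T\boldsymbol\Gamma_\xi)^{1/2},$$
which is (12). ∎

**Proof of (6).** Choose $\epsilon'$ so small that $\boldsymbol\Gamma$ has fewer than $N$ rows. Suppose that $\mathbf A$ contains $\sqrt{\theta N}\,\boldsymbol\Gamma$ as a block of rows, for a fixed $\theta>0$. Then (12) with $r=1$ gives the eigenvalue bound in (6). The bound on $\text{CRB}^*$ follows from (12) and
$$\sum_{r\le\zeta M}(M/r)^\delta\le\frac{M\zeta^{1-\delta}}{1-\delta}\qquad(\zeta>0).\tag{16}$$
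If $(1+\kappa)\alpha\ge1$, take $\theta=1$ and fill the remaining rows with zeros. Otherwise use the matrix (17) below. ∎

**Proof of (7).** Put $N_1=N-\lceil\kappa K+\epsilon'M\rceil$, so that
$$N_1/M\to\rho=\frac{1-\kappa\alpha}{\alpha\beta}-\epsilon'.$$
Since $(1+\kappa)\alpha<1<\alpha\beta$, we have $\rho\in(1/\beta,1)$ for small $\epsilon'$. Pad $\boldsymbol\Gamma$ with zero rows to height $N-N_1$, fix a small $\theta>0$, and set
$$\mathbf A=\sqrt N\begin{bmatrix}\sqrt{1-2\theta}\;\mathbf B\\ \sqrt\theta\;\boldsymbol\Gamma\end{bmatrix}.\tag{17}$$
Its squared column norms are at most $(1-\theta+o(1))N\le N$. By monotonicity of eigenvalues,
$$N^{-1}\lambda_r(\mathbf A_\tau^T\mathbf A_\tau)\ge\max\big\{(1-2\theta)\lambda_r(\mathbf B_\tau^T\mathbf B_\tau),\ \theta c(r/M)^\delta\big\}.$$

Fix $\zeta>0$ and sum the reciprocals. For $r\le\zeta M$ use (16), and for $r>\zeta M$ use (8) with $\eta=\theta c\zeta^\delta$. This gives
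$$\limsup_{N\to\infty}\frac{\text{CRB}^*(\mathbf A)}{\sigma^2}\le\frac{\alpha\Lambda(\rho)}{1-2\theta}+\frac{\alpha\beta\,\zeta^{1-\delta}}{\theta c(1-\delta)}.$$
The matrix does not depend on $\zeta$, so we may let $\zeta\to0$ and drop the last term. As $\theta,\epsilon'\to0$, the first term tends to
$$\alpha\Big(1-\frac1\beta\Big)\frac{1-\kappa\alpha}{1-(1+\kappa)\alpha}=\Big(1+\frac{\kappa\alpha^2}{1-(1+\kappa)\alpha}\Big)\frac{\text{CRB}_{\rm opt}}{\sigma^2}.$$
Choosing $\theta$ and $\epsilon'$ small enough completes the proof. ∎

## III. The Optimal Cramér–Rao Bound and the Least Residual Estimator

We first justify the benchmark (5). The lower bound uses the determinant-weighted average familiar from volume sampling [14].

**Theorem 3.1 (Smallest Worst-Support Bound).** *Every $N\times M$ matrix with $\|\mathbf A\|_F^2\le NM$ satisfies*
$$\text{CRB}^*(\mathbf A)\ge\sigma^2\frac{K(M-K+1)}{M(N-K+1)}=(1+o(1))\,\text{CRB}_{\rm opt}.\tag{18}$$
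*If $\mathbf A/\sqrt M$ consists of $N$ rows of a uniformly random rotation, then $\text{CRB}^*(\mathbf A)\to\text{CRB}_{\rm opt}$ in probability.*

**Proof.** We may assume that every $\mathbf A_\tau$ has full rank, since otherwise $\text{CRB}^*$ is infinite. Let $e_j$ be the sum of the $j\times j$ principal minors of $\mathbf A^T\mathbf A$. By Cramer's rule,
$$\sum_{|\tau|=K}\det(\mathbf A_\tau^T\mathbf A_\tau)\,\mathrm{Tr}\,(\mathbf A_\tau^T\mathbf A_\tau)^{-1}=(M-K+1)\,e_{K-1}.$$
So the largest trace is at least $(M-K+1)e_{K-1}/e_K$. The $e_j$ are the elementary symmetric polynomials in the $N$ eigenvalues of $\mathbf A\mathbf A^T$, whose mean is at most $M$. Newton's inequalities give $e_K/e_{K-1}\le M(N-K+1)/K$, and (18) follows.

For the random matrix, $\mathbf P'=\mathbf A^T\mathbf A/M$ can be realized as $\mathbf G^T(\mathbf G\mathbf G^T)^{-1}\mathbf G$ with $\mathbf G$ standard Gaussian. In the regime (2), $\min_\tau\lambda_1(\mathbf G_\tau^T\mathbf G_\tau)\ge cN$ with probability tending to one [15], and $\|\mathbf G\|^2=O(N)$ likewise. On this event there is a constant $c'>0$ such that, for every $\tau$,
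$$\frac{\text{CRB-S}(\mathbf A,\tau)}{\sigma^2}=\frac1M\sum_{r=1}^K\frac1{\max\{\lambda_r(\mathbf P'_{\tau\tau}),c'\}}.$$
By (11), the right side has mean at most $\text{CRB}_{\rm opt}/\sigma^2+o(1)$. By the Hoffman–Wielandt inequality, it is an $O(M^{-1/2})$-Lipschitz function of the rotation in the Frobenius norm. An $L$-Lipschitz function on $SO(M)$ exceeds its mean by $t$ with probability at most $\exp(-cMt^2/L^2)$ [16]. A union bound over at most $2^M$ supports finishes the proof. ∎

We now remove the genie. Like the joint typicality estimator of [1], [2], our estimator searches over all supports. It keeps the best fitting one, as in [17].

**Definition 3.1 (Least Residual Estimator).** The estimate $\hat{\mathbf s}$ minimizes $\|\mathbf y-\mathbf A\mathbf x\|_2$ over all $\mathbf x$ with at most $K$ nonzero entries.

**Theorem 3.2 (Achievability with an Explicit Matrix).** *Let $\alpha<1/2$, and let $\mathbf A$ be the matrix of Theorem 2.1 with $\kappa=2$. For every $\mathbf s$ with support $\tau$ of size $K$ and $\mu(\mathbf s):=\min_{i\in\tau}|s_i|\ge\sigma N^{-1/2+\delta}$,*
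$$\Big|\,\mathbb E\|\hat{\mathbf s}-\mathbf s\|_2^2-\text{CRB-S}(\mathbf A,\tau)\Big|\le\sigma^2\exp(-N^{\delta/2}),$$
*where the expectation is over the noise alone.*

**Proof.** Let $\lambda=cN^{1-\delta}$ be the eigenvalue bound in (6), and let $\Pi_\xi$ project onto the span of $\mathbf A_\xi$. Consider a support $\xi$ of size $K$ with $|\tau\setminus\xi|=j\ge1$. If it fits $\mathbf y$ at least as well as $\tau$ does, then
$$\|(\Pi_{\tau\cup\xi}-\Pi_\xi)\mathbf y\|_2\le\|(\Pi_{\tau\cup\xi}-\Pi_\tau)\mathbf n\|_2 .$$
On the other hand, (6) gives $\|(\Pi_{\tau\cup\xi}-\Pi_\xi)\mathbf A\mathbf s\|_2^2\ge j\lambda\mu(\mathbf s)^2$. Hence one of two rank-$j$ projections of $\mathbf n$ has squared norm at least $j\lambda\mu(\mathbf s)^2/4\ge cj\sigma^2N^\delta/4$.

The Chernoff bound $\mathbb P\{\chi_j^2\ge t\}\le2^{j/2}e^{-t/4}$ shows that the probability of selecting a wrong support is
$$P_e\le2\sum_{j\ge1}\big(\sqrt2\,M^2e^{-cN^\delta/16}\big)^j\le e^{-c'N^\delta}.$$

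Outside this event, $\hat{\mathbf s}$ equals the genie-aided least squares estimate, whose MSE is (3). Both estimates always have a residual of norm at most $\|\mathbf n\|_2$, so by (6) both have squared error at most $4\|\mathbf n\|_2^2/\lambda$. By the Cauchy–Schwarz inequality, the two MSEs differ by at most $4\lambda^{-1}\sigma^2(N+2)\sqrt{P_e}$, which gives the claim. ∎

For $\delta\le1/4$, this amplitude condition is weaker than the condition $K\mu^4(\mathbf s)/\log K\to\infty$ of [1], and no bound on $\|\mathbf s\|_2$ is needed. When $\beta\ge2$, the region (4) lies in $\alpha<1/9$. There, for small $\epsilon$, the MSE of every such signal is at most $1.04\,\text{CRB}_{\rm opt}$.

No fixed matrix allows a bounded MSE for all these signals when $\alpha>1/2$. Indeed, its kernel then contains a nonzero $2K$-sparse vector. This vector is the difference of two signals with exactly $K$ nonzero entries each, and scaling both up makes the MSE at one of them arbitrarily large.

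## IV. Conclusion

Randomness is not needed to obtain a nearly optimal Cramér–Rao bound at linear sparsity, or to achieve it. In our construction, explicitness costs about $K$ measurements, or $2K$ when the support must also be found, whatever the fixed value of $\beta$. This changes the bound only by a factor $1+O(\alpha^2)$.

We have not shown that explicit matrices can attain (5) exactly, and for $1/2\le\alpha<1$ we only obtain a bounded $\text{CRB}^*$. The results are asymptotic, the dimensions at which they take effect are very large, and the estimator is an exhaustive search.

## Appendix

The first lemma uses the Tanner-type construction of [9], [18], analyzed in $\ell_p$ with $p=2/(1+\delta)$.

**Lemma A.1.** *For every $\epsilon_1>0$ there are $\delta_0>0$ and an explicit matrix $\boldsymbol\Theta$, with at most $\epsilon_1M$ rows and bounded column norms, that satisfies (13).*

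**Proof.** By Kashin's theorem [19], there is $C_0=C_0(\epsilon_1)$ such that every $\mathbb R^D$ has a subspace of codimension at most $\epsilon_1D/3$ on which $\|\mathbf z\|_2\le C_0D^{-1/2}\|\mathbf z\|_1$. Let $\mathbf R_0$ have orthonormal rows and this subspace as its kernel. Projecting an arbitrary $\mathbf z$ onto the kernel gives
$$\|\mathbf z\|_2\le(1+C_0)\|\mathbf R_0\mathbf z\|_2+C_0D^{-1/2}\|\mathbf z\|_1.$$
Let $\mathbf R$ be a rational matrix within operator distance $1$ of $2(1+C_0)\mathbf R_0$. By Hölder's inequality,
$$\|\mathbf z\|_2\le\|\mathbf R\mathbf z\|_2+2C_0D^{-\delta/2}\|\mathbf z\|_p.\tag{19}$$

Choose $\nu\in(0,1)$ with $4C_0\nu^{\delta/2}\le1/2$, and then a fixed LPS degree $D\ge16/\nu^2$. Thus $\mathbf R$ is one fixed finite matrix. Take an LPS graph of degree $D$ with $m$ vertices, where $mD/2\ge M$ and $mD/2=(1+o(1))M$. Place the coordinates of $\mathbf x$ on distinct edges, with zeros on the unused ones. Let $E(v)$ be the set of edges at $v$, and define $\boldsymbol\Theta\mathbf x=(\mathbf R\mathbf x_{E(v)})_v$. The row count and the column norms are as claimed.

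Put $\delta_0=\nu/(2D)$. A set $S$ of at most $\delta_0M$ edges touches at most $\nu m/2$ vertices. By the eigenvalue bound, any set of at most $\nu m/2$ vertices induces a subgraph of average degree at most $\nu D/2+2\sqrt D\le\nu D$. Repeatedly deleting a vertex of smallest degree therefore partitions $S$ into sets $S_v\subset E(v)$ with $|S_v|\le\nu D$. By (19),
$$\|\mathbf x_{S_v}\|_p\le(\nu D)^{\delta/2}\|\mathbf x_{E(v)}\|_2\le(\nu D)^{\delta/2}\|\mathbf R\mathbf x_{E(v)}\|_2+2C_0\nu^{\delta/2}\|\mathbf x_{E(v)}\|_p .$$
Take the $\ell_p$ norm over $v$. Since each edge has two endpoints,
$$\|\mathbf x_S\|_p\le(\nu Dm)^{\delta/2}\|\boldsymbol\Theta\mathbf x\|_2+4C_0\nu^{\delta/2}\|\mathbf x\|_p,$$
which implies (13). ∎

The second matrix is an analogue of a Cauchy matrix. For a Cauchy matrix, $\mathbf x$ gives the residues of a rational function, the measurements are its values, and a function with few poles has few zeros. To make this count stable, we replace the sphere by a surface modeled on an expander. Counting zeros on curves of large genus is the idea of algebraic-geometry codes [20], and (20) below is a classical Poincaré series. The comparison of Dirichlet energy with degree goes back to Yang–Yau and Li–Yau; see [21] for its use on expanding covers.

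**Lemma A.2.** *For every $\epsilon_1>0$ there is an explicit real matrix $\boldsymbol\Psi$, with at most $\kappa K+\epsilon_1M$ rows and bounded column norms, with the following property. For every $\delta_0>0$ there is $C$ such that each $\kappa K$-sparse $\mathbf x$ satisfies (14) for some $S$ with $|S|\le\delta_0M$.*

**Proof.** Fix integers $L\ge12/\epsilon_1$ and $J=\lceil\kappa L/\beta\rceil+10$. Take a $6$-regular LPS graph with $m\ge M/L$ vertices and $m=(1+o(1))M/L$. Then
$$\kappa K+9m<Jm\le\kappa K+\epsilon_1M .$$

*The surface.* Number the edge ends at each vertex $1,\dots,6$. To each vertex $v$ attach a *sheet*: a Riemann sphere with the discs $|z+2a|<1/10$, $a=1,\dots,6$, removed. If an edge joins end $a$ of $v$ to end $b$ of $w$, glue the corresponding circles by
$$\gamma(z)=-2b+\frac1{100\,(z+2a)}.$$
This map exchanges insides with outsides and preserves arc length on the circles. The map of the reversed edge is $\gamma^{-1}$. We obtain a compact connected Riemann surface $X$ of Euler characteristic $-4m$. Hence every nonzero meromorphic differential on $X$ has exactly $4m$ more zeros than poles.

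*The matrix.* For real numbers $x_{v,j}$, $0\le j\le L$, put $h_v(z)=\sum_jx_{v,j}/(z-j)$ and
$$F_v(z)=\sum_W h_{\mathrm{end}(W)}\big(\gamma_W(z)\big)\,\gamma_W'(z).\tag{20}$$
The sum is over the non-backtracking walks $W$ from $v$, including the empty walk, and $\gamma_W$ is the composition of the gluing maps along $W$.

Suppose $|z+2a|>1/20$ for all $a$. The first map of a walk sends $z$ within $1/5$ of the center of a removed disc. Since the walk does not backtrack, each later map is evaluated at distance more than $1$ from its pole. It therefore has derivative at most $1/100$ in modulus, and again lands within $1/5$ of a center. In particular, $\gamma_W(z)$ is at distance more than $1$ from $0,\dots,L$.

There are $6\cdot5^{k-1}$ walks of length $k$, and $\sum_{k\ge1}6\cdot5^{k-1}100^{-k}<1/10$. So the terms of (20) with $W$ nonempty sum to a holomorphic function on this region, which is $O(|z|^{-2})$ at infinity. Moreover,
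$$|F_v(z)-h_v(z)|\le\frac1{10|z|}\max_w\sum_j|x_{w,j}|\qquad(\mathrm{Re}\,z\ge1/2).\tag{21}$$

For an edge from $v$ to $w$, adding or cancelling that edge at the start of a walk is a bijection between the walks from $w$ and those from $v$. It shows that $F_v(z)=F_w(\gamma(z))\gamma'(z)$ near the glued circle. Thus the forms $F_v\,dz$ define one meromorphic differential $\omega_{\mathbf x}$ on $X$. Its poles are simple. They lie at the points $(v,j)$ with $x_{v,j}\ne0$, where the residue is $x_{v,j}$, and possibly at the $m$ points at infinity.

Index the coordinates of $\mathbf x\in\mathbb R^M$ by distinct pairs $(v,j)$ with $1\le j\le L$, and set all other $x_{v,j}$ to zero. Define
$$\boldsymbol\Psi\mathbf x=\big(F_v(j)\big)_{v;\ L<j\le L+J}.$$
We call these $Jm$ evaluation points the *row points*. The matrix $\boldsymbol\Psi$ is real. Counting walks from their other end shows that its columns have $\ell_1$ norm at most $2J$. It is explicit, because the polynomially many walks of length $O(\log N)$ give any prescribed inverse polynomial accuracy.

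*A function of low degree.* Let $\omega_0$ be the differential obtained from $x_{v,0}=1$ for all $v$, with all other coefficients zero. It has $2m$ poles and hence $6m$ zeros. For a nonzero $\kappa K$-sparse $\mathbf x\in\mathbb R^M$, put $f=\omega_{\mathbf x}/\omega_0$. This meromorphic function is nonconstant, since it is not identically zero and vanishes at the points $(v,0)$. Counting its poles gives
$$\deg f\le\kappa K+7m<(J-2)m.\tag{22}$$
Put $Z=L+J+1$. Applying (21) to $\omega_0$ gives
$$|f|\le2Z|F_v|,\qquad |F_v|\le3|f|\qquad(\mathrm{Re}\,z\ge1/2,\ |z|\le Z).\tag{23}$$
Fix any $u>2Z\|\boldsymbol\Psi\mathbf x\|_2/\sqrt m$. By (23), $|f|\le u$ at no fewer than $(J-1)m$ row points.

*The energy bound.* For a constant $t$ to be chosen, define a Lipschitz function on $X$ by
$$\varphi=\min\big\{1,\ \max\{0,\ t^{-1}\log(|f|/u)\}\big\}.$$
By conformal invariance of the Dirichlet integral,
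$$\int_X|\nabla\varphi|^2=\frac{2\pi\deg f}{t}\le\frac{2\pi Jm}{t}.$$
Let $\Omega$ be the part $|z|<Z+13$ of a sheet, which is a fixed smooth connected domain. Let $\varphi_v$ and $\mathcal E_v$ be the mean and the Dirichlet integral of $\varphi$ on its copy in sheet $v$. Let $\bar\varphi$ be the average of the $\varphi_v$.

The Poincaré inequality gives $\|\varphi-\varphi_v\|_{H^1(\Omega)}^2\le C\mathcal E_v$. By the trace inequality, the mean of $\varphi$ on each glued circle is within $C\sqrt{\mathcal E_v}$ of $\varphi_v$. Adjacent sheets share such a circle, so $(\varphi_v-\varphi_w)^2\le C(\mathcal E_v+\mathcal E_w)$. The spectral gap of the graph then yields
$$\sum_v(\varphi_v-\bar\varphi)^2\le C\sum_v\mathcal E_v\le Cm/t .$$

Around each point $(v,j)$, $1\le j\le L+J$, averaging over the radius gives a circle of radius in $[1/4,1/2)$ on which the squared $H^1$ norm of $\varphi-\varphi_v$ is at most $C\mathcal E_v$. On that circle, $|\varphi-\varphi_v|\le C\sqrt{\mathcal E_v}$ everywhere. Call a sheet *good* if $|\varphi-\bar\varphi|<1/2$ on all its $L+J$ chosen circles. By Markov's inequality, at most $Cm/t$ sheets are not good, with $C$ depending only on $L$ and $J$. Choose $t$ so that this number is at most $m\min\{1/J,\delta_0/2\}$.

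*Counting zeros.* Suppose $\bar\varphi\ge1/2$. Then $\varphi>0$, and so $|f|>u$, on all chosen circles of good sheets. At least $(J-2)m$ row points lie on good sheets and have $|f|\le u$. The function $f$ is holomorphic inside the circle around each of them, so it has a zero there by the minimum modulus principle. These discs are disjoint, which contradicts (22).

Therefore $\bar\varphi<1/2$. Then $\varphi<1$, and so $|f|<ue^t$, on all chosen circles of good sheets. By (23) and the residue formula, $|x_{v,j}|\le2ue^t$ on every good sheet. The other sheets hold at most $\delta_0mL/2\le\delta_0M$ coordinates. Letting $u$ decrease to $2Z\|\boldsymbol\Psi\mathbf x\|_2/\sqrt m$ shows that at most $\delta_0M$ coordinates exceed $4Ze^t\|\boldsymbol\Psi\mathbf x\|_2/\sqrt m$ in modulus. This proves (14). ∎

## References

[1] R. Niazadeh, M. Babaie-Zadeh, and C. Jutten, "On the achievability of Cramér–Rao bound in noisy compressed sensing," arXiv:1006.2513, 2010.

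[2] B. Babadi, N. Kalouptsidis, and V. Tarokh, "Asymptotic achievability of the Cramér–Rao bound for noisy compressive sampling," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[3] Z. Ben-Haim and Y. C. Eldar, "The Cramér–Rao bound for estimating a sparse parameter vector," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[4] G. Coluccia, A. Roumy, and E. Magli, "Exact performance analysis of the oracle receiver for compressed sensing reconstruction," in *Proc. ICASSP*, 2014.

[5] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, and D. Kutzarova, "Explicit constructions of RIP matrices and related problems," *Duke Math. J.*, vol. 159, 2011.

[6] C. Kümmerle and D. G. Mixon, "Explicit restricted isometries with $k=m^{2/3-o(1)}$," arXiv:2611.14475, 2026.

[7] M. Haikin, R. Zamir, and M. Gavish, "Random subsets of structured deterministic frames have MANOVA spectra," *Proc. Natl. Acad. Sci. USA*, vol. 114, 2017.

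[8] D. Kunisky, "Generic MANOVA limit theorems for products of projections," arXiv preprint, 2023.

[9] V. Guruswami, J. R. Lee, and A. Razborov, "Almost Euclidean subspaces of $\ell_1^N$ via expander codes," *Combinatorica*, vol. 30, 2010.

[10] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Proc. Allerton Conf.*, 2008.

[11] V. Guruswami, P. Manohar, and J. Mosheiff, "$\ell_p$-spread and restricted isometry properties of random sparse biregular matrices," in *Proc. CCC*, 2022.

[12] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, vol. 8, 1988.

[13] G. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*. Cambridge Univ. Press, 2010.

[14] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

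[15] J. D. Blanchard, C. Cartis, and J. Tanner, "Compressed sensing: How sharp is the restricted isometry property?" *SIAM Review*, vol. 53, 2011.

[16] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019, Ch. 5.

[17] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[18] V. Guruswami, J. R. Lee, and A. Wigderson, "Euclidean sections of $\ell_1^N$ with sublinear randomness and error-correction over the reals," in *Proc. RANDOM*, 2008.

[19] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, 1977.

[20] M. A. Tsfasman, S. G. Vlăduţ, and T. Zink, "Modular curves, Shimura curves, and Goppa codes, better than Varshamov–Gilbert bound," *Math. Nachr.*, vol. 109, 1982.

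[21] J. S. Ellenberg, C. Hall, and E. Kowalski, "Expander graphs, gonality, and variation of Galois representations," *Duke Math. J.*, vol. 161, 2012.
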